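\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Phase Diagram of the Discrete Random Energy Model\\
in the Whole Complex Plane of the Replica Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment $\av{Z^n}$ of the partition function is analyzed for complex $n$, at every positive temperature, in the discrete random energy model whose $2^N$ energies are binomial with $\alpha N$ trials and bias $p$. We prove that $N^{-1}\log|\av{Z^n}|$ converges in $L^1_{\rm loc}(\bC)$ to an explicit function, in which the frozen or paramagnetic solution competes with solutions made of an integer number of replica blocks of complex size. This gives the limiting distribution of the zeros in $n$. The prefactors are also obtained, away from an explicit family of lines. For $p\ge1/2$, which includes the model of Ogure and Kabashima, only the known replica solutions occur. For every $p<1/2$, arbitrarily many new phases appear when $\alpha$ is large enough, none of them on the real axis.
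\end{abstract}

\section{Introduction}

The replica method extracts the free energy of a disordered system from the moments $\av{Z^n}$ of its partition function \cite{EA,MPV}. The moments are evaluated at $n=1,2,\ldots$ for large system size $N$, and the outcome is continued to other values of $n$. However, $N^{-1}\log\av{Z^n}$ need not remain analytic as $N\to\infty$ \cite{vHP}. As in the theory of Lee and Yang, its singularities come from complex zeros. To know how far a replica solution can be continued, one therefore has to know the moment in the complex plane.

Random energy models \cite{Derrida} are the natural place to study this question. Gardner and Derrida computed the real moments of the Gaussian model \cite{GD}. For the discrete model (DREM) \cite{MP}, Ogure and Kabashima found a contour integral for $\av{Z^n}$, first in a grand canonical version \cite{OK} and then in the canonical one \cite{OK1}. They evaluated it for large $N$ and real $0<n<1$, and found a transition at a point $n_c$ when the temperature is low. In Ref.~\cite{OK2} they considered the strip $0<\Re n<1$ at low temperature. A non-rigorous steepest descent argument, supported by numerics, led them to predict that the zeros gather on the curve where two replica solutions have equal modulus. Saakian compared continued replica solutions in a similar way for the Gaussian model \cite{Saakian}. Derrida and Mottishaw calculated low temperature prefactors for real $n<n_c$ \cite{DM15,DM22}. For discrete energies they found oscillations in $N$, which they interpreted through replica blocks of complex size \cite{DM22,DM24}.

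The rigorous results known to us concern the fluctuations of $Z$ \cite{BKL,Kab}, its large deviations \cite{FFM}, and its zeros in the complex \emph{temperature} \cite{KK}. They do not determine the complex moments, which can be exponentially smaller than $\av{Z^{\Re n}}$ because of cancellations.

Here we determine the thermodynamic limit in the whole plane of $n$. We allow the binomial energy distribution to have a bias $p$, the model of Refs.~\cite{OK,OK1,OK2} being $p=1/2$. The results are as follows.
\begin{itemize}
\item For all parameters, Theorem~\ref{main} gives the $L^1_{\rm loc}$ limit of $N^{-1}\log|\av{Z^n}|$ and the limiting distribution of the zeros. It also gives the prefactors, off an explicit family of lines.
\item Below the critical temperature, Theorem~\ref{window} gives the scaling limit at $n_c$.
\item For $p\ge1/2$, Theorem~\ref{two} shows that only the known solutions occur. This proves the prediction of Ref.~\cite{OK2} for the locus of the zeros, and extends it to all temperatures and to the whole plane.
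\item For every $p<1/2$, Theorem~\ref{many} shows that the known solutions do not suffice when the ratio $\alpha$ defined below is large. The number of phases is then unbounded as $\alpha\to\infty$.
\end{itemize}
Thus the unbiased model sits exactly on the border between two kinds of behavior, which is our reason for including the bias.

Section~\ref{sec:replica} defines the model and recalls its replica solutions. Section~\ref{sec:direct} derives an exact expansion of the moment and takes its thermodynamic limit. Section~\ref{sec:origin} explains when the new phases appear, and Section~\ref{sec:summary} summarizes. The proofs of the lemmas and the grand canonical model are in the appendices.

\section{Replica solutions of the discrete random energy model}\label{sec:replica}

The model has $K=2^N$ states. Their energies $\epsilon_1,\ldots,\epsilon_K$ are independent, with the common law
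\begin{equation}
P(E_j)=\binom Mj p^{M-j}(1-p)^j,\qquad E_j=j-\frac M2\quad(j=0,\ldots,M).
\end{equation}
The partition function is $Z=\sum_{A}e^{-\beta\epsilon_A}$, and $\av{\cdots}$ is the average over the energies. We fix $0<p<1$, $\beta>0$ and a rational $\alpha>0$. The size $N$ tends to infinity through values for which $M=\alpha N$ is an integer. The moment $\av{Z^n}$ is an entire function of $n$.

Put $e^{2h}=p/(1-p)$ and $\Omega=2\pi/\beta$. For complex $s$ let
\begin{gather}
m(s)=pe^{\beta s/2}+(1-p)e^{-\beta s/2}=\frac{\cosh(\beta s/2+h)}{\cosh h},\qquad
\Lambda(s)=K\av{e^{-\beta s\epsilon_1}}=Km(s)^M,\\
\phi(s)=\log2+\alpha\log|m(s)|,\qquad
v(s)=\alpha(\log m)''(s)=\frac{\alpha\beta^2}{4\cosh^2(\beta s/2+h)}.
\end{gather}
Note that $m(s+\ii\Omega)=-m(s)$, and that $\Re v(s)>0$ for $|\Im s|\le\Omega/4$. Primes on the real-valued functions $\phi$ and $\psi$ (defined below) denote derivatives along the real axis.

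If $n$ replicas are divided into $r$ equal blocks, each occupying its own state, they contribute about $\Lambda(n/r)^r$ to the moment. For real $n$ the replica method offers three exponents \cite{Derrida,OK}.
\begin{itemize}
\item RS1. All blocks have size one, which gives $n\phi(1)$.
\item RS2. There is a single block, which gives $\phi(n)$.
\item 1RSB. The block size $n_c$ makes $\phi(s)/s$ stationary, which gives $n\phi(n_c)/n_c$. The function $s\phi'(s)-\phi(s)$ increases from $-\log2$ on $s>0$, and it has a zero $n_c=\beta_c/\beta$ exactly when $2p^\alpha<1$. Otherwise we set $n_c=\beta_c=\infty$.
\end{itemize}
To treat all temperatures together, we define
\begin{equation}
\nu=\min(1,n_c),\qquad f=\frac{\phi(\nu)}{\nu},\qquad \psi(s)=\phi(s)-f\Re s .
\end{equation}
Then $fn$ is the RS1 exponent for $\beta\le\beta_c$ and the 1RSB exponent for $\beta>\beta_c$. On the real axis $\psi$ is strictly convex and $\psi(\nu)=0$. Moreover $\psi'(\nu)<0$ for $\beta<\beta_c$, and $\psi'(\nu)=0$ for $\beta\ge\beta_c$. In this notation, the result of Ref.~\cite{OK} for $p=1/2$ and $0<n<1$ is that the exponent is $fn$ for $n\le\nu$ and $\phi(n)$ for $n>\nu$.

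Two issues arise when $n$ leaves the real axis. First, $|\Lambda(n)|$ is then in general exponentially smaller than $\Lambda(\Re n)$, so corrections that are harmless on the real axis can no longer be neglected. Second, nothing guarantees that the above list is complete. We therefore need an exact formula which displays every contribution that can compete.

Throughout, we write
\[
n=\sigma+\ii\tau=\tilde n+\ii q\Omega,\qquad \tilde n=\sigma+\ii\tilde\tau,\qquad q\in\bZ,\quad|\tilde\tau|\le\Omega/2 .
\]
The distance from $\sigma$ to the set $\{0,1,2,\ldots\}\cup\{\nu,2\nu,\ldots\}$ is denoted by $d=d(n)$. Positive constants $C,c$ may depend on $p,\alpha,\beta$ and on a compact set containing $n$. They do not depend on $N$, which is assumed large.

\section{Direct calculation of the moment for complex replica number}\label{sec:direct}

\subsection{General formula}

Let $b>0$ be a normalization, to be chosen later. Put $Y=e^{-\beta\epsilon_1}/b$, and define
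\begin{equation}
\lambda(s)=K\av{Y^s}=\Lambda(s)b^{-s},\qquad
F_k(t)=K\Big\langle e^{-tY}-\sum_{j=0}^k\frac{(-tY)^j}{j!}\Big\rangle\quad(k\ge0).
\end{equation}
As in Refs.~\cite{GD,OK,OK1}, we start from the Laplace transform
\begin{equation}
L(t)=\big\langle e^{-tZ/b}\big\rangle=\Big(1+\frac{F_0(t)}K\Big)^K=\sum_{r\ge0}c_rF_0(t)^r,\qquad c_r=\binom Kr K^{-r}.
\end{equation}
For $t>0$, Taylor's formula and the inequality $1-e^{-x}\le x^\nu$ give
\begin{equation}\label{taylor}
\Big|L-\sum_{r=0}^Rc_rF_0^r\Big|\le\frac{|F_0|^{R+1}}{(R+1)!},\qquad 0\le-F_0(t)\le\lambda(\nu)t^\nu .
\end{equation}
Hence the following integral converges absolutely when $d>0$:
\begin{equation}\label{TN}
T_N(n)=\frac1{\Gamma(-n)}\int_0^\infty t^{-n-1}\Big[L(t)-\sum_{0\le r<\sigma/\nu}c_rF_0(t)^r\Big]dt .
\end{equation}
It will describe the typical samples. The rare samples will be described by the integrals
\begin{equation}\label{Jr}
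J_r(n)=\frac1{\Gamma(-n)}\int_{\mathbb R^{r-1}}\prod_{j=1}^r\Gamma(-s_j)\lambda(s_j)\,\frac{d\tau_1\cdots d\tau_{r-1}}{(2\pi)^{r-1}},
\qquad s_j=\frac\sigma r+\ii\tau_j,\quad\sum_{j=1}^r\tau_j=\tau,
\end{equation}
defined when $\sigma/r$ is positive and not an integer. In particular $J_1=\lambda$. Representations of this Mellin--Barnes type have been used for the Gaussian model in Refs.~\cite{CPV,DM15}.

A \emph{pattern} is a list $\gamma=(r;k_1,\ldots,k_l)$ with integers $r\ge1$, $l\ge0$ and $1\le k_1\le\cdots\le k_l$. It stands for $l$ blocks of integer sizes $k_j$, and $r$ complex blocks that share the remaining replicas. The real part of the size of a complex block is
\[
a=(\sigma-k_1-\cdots-k_l)/r .
\]
The pattern is \emph{admissible} at $n$ if $a>\nu$ and $k_j\le a$ for all $j$. Only finitely many patterns are admissible on a compact set of $n$.

\begin{proposition}\label{exact}
For every $N$ and every $n$ with $d>0$,
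\begin{equation}\label{formula}
\av{(Z/b)^n}=T_N(n)+\sum_{\gamma\ {\rm admissible}}C_\gamma(n)\,\lambda(k_1)\cdots\lambda(k_l)\,J_r(n-k_1-\cdots-k_l).
\end{equation}
The coefficients $C_\gamma$ are bounded on compact sets, uniformly in $N$. If $l=0$, then $C_\gamma=c_r$.
\end{proposition}

\begin{proof}
Let $g$ be a finite linear combination of functions $t^je^{-yt}$, with integers $j\ge0$ and reals $y\ge0$. Define $\Gamma(-n)\cT[g](n)$ as the sum of the meromorphic continuations of $\int_0^1t^{-n-1}g\,dt$ and $\int_1^\infty t^{-n-1}g\,dt$. It equals $\int_0^\infty t^{-n-1}g\,dt$ in any vertical strip where this converges absolutely. The map $\cT$ is linear and annihilates polynomials. It satisfies $\cT[e^{-yt}]=y^n$ for $y>0$, and
\begin{equation}\label{shift}
\cT[(-t)^jg](n)=n(n-1)\cdots(n-j+1)\,\cT[g](n-j).
\end{equation}
Thus $\cT[L]=\av{(Z/b)^n}$ and $\cT[F_k]=\lambda$. Applying $\cT$ to the bracket in Eq.~(\ref{TN}) gives
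\begin{equation}\label{first}
\av{(Z/b)^n}=T_N(n)+\sum_{1\le r<\sigma/\nu}c_r\cT[F_0^r](n).
\end{equation}

The function $F_k$ is $O(t^{k+1})$ at zero and $O(t^k)$ at infinity. Therefore $\int_0^\infty t^{-s-1}F_k\,dt=\Gamma(-s)\lambda(s)$ for $k<\Re s<k+1$, and this transform is integrable on vertical lines. By the convolution theorem,
\[
\cT[F_k^r](n)=J_r(n)\qquad\text{if }k<\sigma/r<k+1 .
\]
If instead $\sigma/r>k+1$, we substitute $F_k=F_{k+1}+\lambda(k+1)(-t)^{k+1}/(k+1)!$ and expand the $r$th power. The purely polynomial term is annihilated. By Eq.~(\ref{shift}), the other terms are multiples of
\[
\lambda(k+1)^j\,\cT[F_{k+1}^{r-j}]\big(n-j(k+1)\big),\qquad 0\le j<r .
\]
The multipliers are polynomials in $n$ independent of $N$, and the multiplier for $j=0$ is one. The new ratio $(\sigma-j(k+1))/(r-j)$ is at least $\sigma/r$, so it exceeds both $\nu$ and $k+1$.

Start from each term of Eq.~(\ref{first}) and repeat this step. The ratio is never an integer, because $\sigma$ is not. It never exceeds $\sigma$, whereas $k$ increases at each step. Hence the process stops, and every term that it produces belongs to an admissible pattern.
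\end{proof}

\subsection{Thermodynamic limit}

From now on we choose
\begin{equation}
b=\begin{cases}e^{Nf}&(\beta<\beta_c),\\ e^{Nf}/2&(\beta=\beta_c),\\ e^{Nf}\,(2\pi Nv(\nu))^{-1/(2\nu)}&(\beta>\beta_c).\end{cases}
\end{equation}
The variable $\log Y$ takes its values in $\beta(\bZ+\theta_N)$, where $\theta_N=M/2-\beta^{-1}\log b$ modulo one. For $\theta\in\mathbb R/\bZ$ put
\begin{equation}
\Phi_\theta(t)=\begin{cases}t&(\beta\le\beta_c),\\[2pt]
\beta\sum_{y\in\beta(\bZ+\theta)}e^{-\nu y}\big(1-\exp(-te^y)\big)&(\beta>\beta_c).\end{cases}
\end{equation}
In both cases $\Phi_\theta(e^\beta t)=e^{\beta\nu}\Phi_\theta(t)$, so $ct^\nu\le\Phi_\theta(t)\le Ct^\nu$ uniformly in $\theta$. We define
\begin{equation}\label{Mdef}
\cM_\theta(n)=\frac1{\Gamma(-n)}\int_0^\infty t^{-n-1}e^{-\Phi_\theta(t)}dt\qquad(\sigma<0),
\end{equation}
and write $\cM_N$ for $\cM_{\theta_N}$. For $\beta\le\beta_c$ this is simply $\cM_\theta=1$. For $\beta>\beta_c$ it is the moment of the semi-stable limit law of Ref.~\cite{Kab}, and it is the oscillating factor found for negative $n$ in Ref.~\cite{DM22}.

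\begin{lemma}\label{typical}
We have $|F_0(t)|\le Ct^\nu$ for all $t>0$. The function $\cM_\theta$ continues to a nonzero meromorphic function on $\bC$. It has no poles if $\beta\le\beta_c$, and otherwise its poles lie in $\{r\nu+\ii q\Omega:r\ge1,\ q\in\bZ\}$. For $d>0$ it is continuous in $\theta$, and $|T_N|+|\cM_N|\le C/d$. Finally, $T_N-\cM_N\to0$ uniformly on compact subsets of $\{d>0\}$.
\end{lemma}

The proof is in Appendix~\ref{app:typical}. To compare the remaining terms of Eq.~(\ref{formula}), we use the following properties of $\psi$. They are proved in Appendix~\ref{app:ineq}, together with Lemma~\ref{mixed}.

\begin{lemma}\label{psi}
Let $r\ge2$ be an integer.
\begin{itemize}
\item[(a)] $\psi(a+\ii\tau)$ is even and $\Omega$-periodic in $\tau$, and strictly decreasing for $0\le\tau\le\Omega/2$. It is strictly convex in $a$ when $|\tau|\le\Omega/4$.
\item[(b)] If $a>\nu$ and $\psi(a+\ii\tau)\ge0$, then $f<\alpha\beta/2$, and $\psi(\,\cdot+\ii\tau)$ is strictly increasing on $[a,\infty)$.
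\item[(c)] If $a>\nu$ and $\psi(a)\ge0$, then $\psi(ra)>r\psi(a)$.
\item[(d)] If $\tau_1+\cdots+\tau_r\equiv\tau\pmod\Omega$ and $|\tau|\le\Omega/2$, then
\[
\sum_{j=1}^r\psi(a+\ii\tau_j)\le r\psi(a+\ii\tau/r).
\]
Equality requires all $\tau_j$ to be congruent modulo $\Omega$. If $|\tau|<\Omega/2$, it requires them to be congruent to $\tau/r$.
\end{itemize}
\end{lemma}

We attach to each pattern the exponent
\begin{equation}
S_\gamma(n)=\sum_{j=1}^l\psi(k_j)+r\psi(a+\ii\tilde\tau/r).
\end{equation}
In Eq.~(\ref{formula}) the distance from $a$ to the integers is at least $d/r$, so $|\Gamma(-a-\ii\tau_j)|\le Cd^{-1}e^{-|\tau_j|}$. Also $|\lambda(s)|=e^{N\psi(s)}(e^{Nf}/b)^{\Re s}$. Lemma~\ref{psi}(d) therefore yields
\begin{equation}\label{bound}
\big|\text{term of $\gamma$ in Eq.~(\ref{formula})}\big|\le Cd^{-r}\,(e^{Nf}/b)^\sigma\,e^{NS_\gamma(n)} .
\end{equation}
This bound retains the exponential gain due to $\Im n$. The factor $(e^{Nf}/b)^\sigma$ is at most a power of $N$.

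The best exponent among the typical term and the patterns with $l=0$ is
\begin{equation}
\chi(n)=\max\Big\{0,\ \max_{1\le r<\sigma/\nu}r\psi(\tilde n/r)\Big\},
\end{equation}
where $r$ is an integer and an empty maximum is $-\infty$. This function is continuous, because $\psi\le0$ on the line $\Re s=\nu$. The next lemma says that blocks of integer size never help.

\begin{lemma}\label{mixed}
If $\gamma$ is admissible at $n$ and $l\ge1$, then $S_\gamma(n)<\chi(n)$.
\end{lemma}

Let $\cD=\{n:d>0,\ |\tilde\tau|<\Omega/2\}$, the complement of a locally finite family of lines. For $n\in\cD$ and $1\le r<\sigma/\nu$ put
\begin{equation}
G_r(n)=\sum_{\substack{q_1,\ldots,q_r\in\bZ\\ q_1+\cdots+q_r=q}}\ \prod_{j=1}^r\Gamma\Big(-\frac{\tilde n}r-\ii q_j\Omega\Big),\qquad
A_r(n)=\frac{G_r(n)}{r!\sqrt r\;\Gamma(-n)\,\big(2\pi v(\tilde n/r)\big)^{(r-1)/2}},
\end{equation}
with the principal branch of the power. Note that $A_1=1$.

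\begin{theorem}\label{main}
Let $0<p<1$, $\beta>0$ and the rational $\alpha>0$ be arbitrary.
\begin{itemize}
\item[(a)] Uniformly on compact subsets of $\cD$,
\begin{equation}\label{asym}
\av{Z^n}=b^n\big(\cM_N(n)+o(1)\big)+(-1)^{qM}\sum_{1\le r<\sigma/\nu}\frac{\Lambda(\tilde n/r)^r}{N^{(r-1)/2}}\big(A_r(n)+o(1)\big).
\end{equation}
The zeros of each $A_r$ are isolated.
\item[(b)] The functions $u_N(n)=N^{-1}\log|\av{Z^n}|$ converge in $L^1_{\rm loc}(\bC)$ to
\begin{equation}\label{limit}
u(n)=f\sigma+\chi(n)=\max\Big\{f\sigma,\ \max_{1\le r<\sigma/\nu}r\,\phi(\tilde n/r)\Big\}.
\end{equation}
\item[(c)] The measure that puts mass $1/N$ at each zero of $\av{Z^n}$, counted with multiplicity, converges vaguely to $\Delta u/2\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We multiply Eq.~(\ref{formula}) by $b^n$ and use Lemma~\ref{typical} for $T_N$. On $\cD$ the set of admissible patterns is locally constant. By Eq.~(\ref{bound}), Lemma~\ref{mixed} and compactness, the patterns with $l\ge1$ contribute $O(e^{N(u(n)-c)})$. This is absorbed by one of the error terms in Eq.~(\ref{asym}). Since $c_r\to1/r!$, it remains to evaluate $J_r(n)$ for $r\ge2$.

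Put $s=\tilde n/r$. In Eq.~(\ref{Jr}) write $s_j=s+\ii\eta_j+\ii q_j\Omega$, where $\sum_j\eta_j=0$, $\sum_jq_j=q$, and $\eta_1,\ldots,\eta_{r-1}$ range over $[-\Omega/2,\Omega/2]$. Then
\[
\prod_j\lambda(s_j)=(-1)^{qM}b^{-n}\prod_j\Lambda(s+\ii\eta_j).
\]
The sum over the $q_j$ thus acts only on the gamma functions. It converges uniformly to a smooth amplitude, which is independent of $N$ and equals $G_r(n)$ at $\eta=0$. By Lemma~\ref{psi}(d), the modulus of $\prod_j\Lambda(s+\ii\eta_j)$ is maximal only at $\eta=0$. The linear terms cancel there, and
\[
\prod_j\Lambda(s+\ii\eta_j)=\Lambda(s)^r\exp\Big(-\frac{Nv(s)}2\sum_{j=1}^r\eta_j^2+O(N|\eta|^3)\Big).
\]
We have $\Re v(s)>0$, because $|\Im s|<\Omega/4$. The form $\sum_{j=1}^r\eta_j^2$ has determinant $r$ in the variables $\eta_1,\ldots,\eta_{r-1}$. Laplace's method gives, locally uniformly,
\[
J_r(n)=\frac{(-1)^{qM}b^{-n}\Lambda(s)^r}{\sqrt r\;\Gamma(-n)\,(2\pi Nv(s))^{(r-1)/2}}\big(G_r(n)+o(1)\big).
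\]
This proves Eq.~(\ref{asym}).

For fixed $q$ and $r\ge2$, the series $G_r$ is meromorphic in $\tilde n\in\bC$. If $q=0$, one term has a pole of order $r$ at $\tilde n=0$. If $q\ne0$, exactly $r$ terms have a pole of order $r-1$ there, and they are equal. In both cases all other terms are less singular. So $G_r$ is not identically zero, and its zeros are isolated.

(b) Any subsequence has a further subsequence along which $\theta_N$ tends to some $\theta$. In the strip $|\tilde\tau|<\Omega/2$, the functions $f\sigma$ and $r\phi(\tilde n/r)$ are real analytic. They are pairwise distinct, since their values at $\tilde n=0$ are $0$ and $r\log2$. Hence for almost every $n\in\cD$ no two of them agree, and neither $\cM_\theta$ nor any $A_r$ vanishes. At such a point one term of Eq.~(\ref{asym}) dominates, and $u_N(n)\to u(n)$.

The functions $u_N$ are subharmonic. They are locally uniformly bounded above, since $|\log Z|\le CN$. A sequence with these two properties either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. The first alternative is excluded, and the limit must be $u$. As the initial subsequence was arbitrary, the whole sequence converges.

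(c) The measure in question is $\Delta u_N/2\pi$. By (b) it converges in the sense of distributions, and hence vaguely, being positive.
\end{proof}

On the real axis, Lemma~\ref{psi}(c) reduces Eq.~(\ref{limit}) to $fn$ for $n\le\nu$ and to $\max\{fn,\phi(n)\}$ for $n>\nu$. The convergence is pointwise there. Indeed, the argument for (b) gives it on a dense set along each of the subsequences, and $u_N$ is convex. This recovers the result of Ref.~\cite{OK}.

\subsection{Vicinity of the transition point}

Ref.~\cite{OK2} predicts that the zeros approach $n_c$ at the rate $N^{-1/2}$. The exact scaling function is the complementary error function, which also governs the zeros of truncated binomial expansions \cite{JN}.

\begin{theorem}\label{window}
Let $\beta>\beta_c$ and $q\in\bZ$, and put $n=n_c+\ii q\Omega+z/\sqrt{Nv(n_c)}$. Then, locally uniformly in $z\in\bC$,
\begin{equation}
\frac{\av{Z^n}}{\Lambda(n)}\longrightarrow\frac12\operatorname{erfc}\Big(-\frac z{\sqrt2}\Big).
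\end{equation}
Consequently, the zeros of the moment in the variable $z$ converge to the zeros of the right-hand side.
\end{theorem}

\begin{proof}
Here $\nu=n_c<1$ and $\sigma\to\nu$. Eq.~(\ref{taylor}) and Lemma~\ref{typical} give $|L-1-F_0|\le Ct^{2\nu}$, and also $|L-1|\le1$. Therefore
\[
\Gamma(-n)\av{(Z/b)^n}=\int_0^\infty t^{-n-1}(L-1)\,dt=\int_0^1t^{-n-1}F_0\,dt+O(1)=K\av{Y^nI_n(Y)}+O(1),
\]
where $I_n(y)=\int_0^yx^{-n-1}(e^{-x}-1)\,dx$. Uniformly in $n$, the function $I_n$ is bounded, tends to $0$ as $y\to0$, and tends to $\Gamma(-n)$ as $y\to\infty$.

Let $\av{\cdots}_\nu$ be the average with the normalized weight $Y^\nu$. Under it, $\log Y$ is an affine function of a binomial variable, with mean $O(\log N)$ and variance $Nv(\nu)$. Hence $W=\log Y/\sqrt{Nv(\nu)}$ converges to a standard normal variable, and so do all its exponential moments. The factor $Y^{\ii q\Omega}$ is not random, so
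\[
\frac{K\av{Y^nI_n(Y)}}{\Gamma(-n)\lambda(n)}=\frac{\av{e^{zW}I_n(Y)}_\nu}{\Gamma(-n)\av{e^{zW}}_\nu}\longrightarrow e^{-z^2/2}\int_0^\infty e^{zx-x^2/2}\frac{dx}{\sqrt{2\pi}}=\frac12\operatorname{erfc}\Big(-\frac z{\sqrt2}\Big).
\]
The $O(1)$ term is negligible, because $|\lambda(n)|=\lambda(\nu)|\av{e^{zW}}_\nu|$ is of order $\sqrt N$. The statement on zeros follows from Hurwitz's theorem.
\end{proof}

\section{Origin of the new phases: skewness of the energy distribution}\label{sec:origin}

In the 1RSB solution the blocks have a fixed real size, and their number is not an integer. The terms $r\ge2$ of Eq.~(\ref{limit}) are of the opposite kind: the number of blocks is an integer, and their size $\tilde n/r$ is complex. The complex shifts $\ii q_j\Omega$ of Ref.~\cite{DM22} enter only their prefactors. We now ask whether these terms ever dominate.

\subsection{Two phases for $p\ge1/2$}

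If $p\ge1/2$, then $m(\nu)\ge1$ and hence $f>0$. We treat the more general case $f\ge0$. The key inequality is proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{key}
Let $f\ge0$ and let $r\ge2$ be an integer. If $\Re s>\nu$ and $\psi(s)\ge0$, then $\psi(rs)>r\psi(s)$.
\end{lemma}

Define the RS2 region $\cR=\{n:\sigma>\nu,\ \psi(n)>0\}$, and let $\Sigma$ be its boundary. Put $\cP=\nu+\ii\Omega\bZ$ if $\beta\ge\beta_c$, and $\cP=\emptyset$ otherwise. By Lemma~\ref{psi}(a) and (b),
\[
\Sigma=\cP\cup\{n:\sigma>\nu,\ \psi(n)=0\}.
\]

\begin{theorem}\label{two}
Assume $f\ge0$, which holds in particular for $p\ge1/2$.
\begin{itemize}
\item[(a)] We have $u=\phi$ on $\cR$ and $u=f\sigma$ elsewhere. The limiting measure of the zeros is carried by $\Sigma$, with density $|\alpha m'(n)/m(n)-f|/2\pi$ with respect to arc length. If $f<\alpha\beta/2$, its mass per period in $\tau$ is $\alpha/2-f/\beta$. Otherwise $\cR$ is empty.
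\item[(b)] Uniformly on compact subsets of $\cR$,\quad $\av{Z^n}=\Lambda(n)\big(1+O(e^{-cN})\big)$.
\item[(c)] Uniformly on compact subsets of $\bC\setminus\overline{\cR}$,\quad $\av{Z^n}=b^n\big(\cM_N(n)+o(1)\big)$.
\item[(d)] Every point of $\Sigma\setminus\cP$ has a neighborhood on which, uniformly,
\[
\av{Z^n}=b^n\big(\cM_N(n)+o(1)\big)+\Lambda(n).
\]
\end{itemize}
\end{theorem}

Unlike Eq.~(\ref{asym}), these formulas also hold on the lines excluded from $\cD$.

\begin{proof}
(a) Lemma~\ref{key} with $s=\tilde n/r$ shows that
\begin{equation}\label{strict}
r\psi(\tilde n/r)<\max\{0,\psi(n)\}\qquad(2\le r<\sigma/\nu).
\end{equation}
This gives the formula for $u$. Near a point of $\Sigma\setminus\cP$ we have $\chi=\max\{0,\psi\}$, where $\psi$ is harmonic and $|\nabla\psi|=|\alpha m'/m-f|$. This gradient vanishes only at the real minimum point of $\psi$ and at its translates by $\ii\Omega\bZ$, which are not in $\Sigma\setminus\cP$. The density follows. There is no atom on $\cP$, since $u$ is locally bounded.

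If $f<\alpha\beta/2$, then $\partial_\sigma u$ tends to $\alpha\beta/2$ as $\sigma\to\infty$ and equals $f$ for $\sigma<\nu$. By Green's formula the mass per period is $\Omega(\alpha\beta/2-f)/2\pi$. If $f\ge\alpha\beta/2$, then $\cR$ is empty by Lemma~\ref{psi}(b).

(b)--(d) Fix $n_0\notin\cP$, and work in a small disc centered at $n_0$. We first explain how to cross the lines $d=0$. Suppose that functions $H_N$ are holomorphic near the disc and satisfy $|H_N|\le Cd^{-B}$ for a fixed integer $B$. Then they are uniformly bounded near $n_0$. This is clear if $d(n_0)>0$. If $d(n_0)=0$, then on a small circle $|n-n_0|=\delta$ we have
\[
|(n-n_0)^2+\delta^2|=2\delta|\Re(n-n_0)|=2\delta d ,
\]
and the maximum principle applies to $((n-n_0)^2+\delta^2)^BH_N(n)$. If in addition $H_N\to0$ at each point with $d>0$, then the convergence is uniform near $n_0$ by Vitali's theorem.

Next consider a pattern $\gamma$ that is admissible at points arbitrarily close to $n_0$. At $n_0$ it satisfies $a\ge\nu$ and $k_j\le a$. There are three cases.
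\begin{itemize}
\item[(i)] $a>\nu$ and $(r,l)=(1,0)$. The term is $\lambda(n)$ throughout the disc. It is exponentially small if $n_0\notin\overline\cR$.
\item[(ii)] $a>\nu$ and $(r,l)\ne(1,0)$. Then $S_\gamma(n_0)<\chi(n_0)$, by Lemma~\ref{mixed} and Eq.~(\ref{strict}).
\item[(iii)] $a=\nu$. Then all $k_j$ equal $\nu$, and $S_\gamma(n_0)=r\psi(\nu+\ii\tilde\tau/r)\le0$. Again $S_\gamma(n_0)<\chi(n_0)$, unless $n_0\in(r+l)\nu+\ii\Omega\bZ$ and $n_0\notin\cR$. For $\beta\ge\beta_c$ this exception is impossible, because such points lie in $\cR\cup\cP$. For $\beta<\beta_c$ we have $b=e^{Nf}$ and $\psi'(\nu)<0$. At nearby points where $\gamma$ is admissible, $S_\gamma\le r\psi(a)<0$. By Eq.~(\ref{bound}), the term is then $O(d^{-r})$ and tends to zero pointwise.
\end{itemize}
Each strict inequality $S_\gamma(n_0)<\chi(n_0)$ persists on a small disc, with a uniform gap.

If $n_0\in\cR$, we may thus choose $0<c<\psi(n_0)/2$ and a disc on which
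\[
H_N=e^{-N(\psi(n_0)-2c)}\big[\av{(Z/b)^n}-\lambda(n)\big]
\]
is $O(d^{-B})$ and $|\lambda(n)|\ge e^{N(\psi(n_0)-c)}$. Boundedness of $H_N$ proves (b).

If $n_0\notin\cR$, then $\cM_N$ is holomorphic near $n_0$, since its poles lie in $\cR\cup\cP$. Take $H_N=\av{(Z/b)^n}-\cM_N(n)$, and subtract $\lambda(n)$ as well if $n_0\in\Sigma$. By Lemma~\ref{typical} and the three cases above, $H_N=O(d^{-B})$, and $H_N\to0$ wherever $d>0$. This proves (c) and (d).
\end{proof}

For $p=1/2$, the set $\Sigma\setminus\cP$ is the curve
\begin{equation}
\sin^2\frac{\beta\tau}2=\cosh^2\frac{\beta\sigma}2-e^{2(f\sigma-\log2)/\alpha},\qquad\sigma>\nu .
\end{equation}
If moreover $\beta>\beta_c$, then $f=(\alpha\beta/2)\tanh(\beta_c/2)$, and the mass per period is $\alpha/(1+e^{\beta_c})$. These agree with the locus and the count predicted in Ref.~\cite{OK2}, provided that the count is taken over the whole curve, including any part with $\sigma\ge1$.

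\subsection{Many phases for $p<1/2$}

For $p<1/2$ the third cumulant of $-\epsilon_1$ is positive. Its contribution to $r\phi(n/r)$ is negative near the ray $\arg n=\pi/4$, and dividing the replicas into several blocks reduces this loss.

\begin{theorem}\label{many}
Let $p<1/2$, $\beta>0$ and an integer $r_0\ge1$ be given. For every sufficiently large rational $\alpha$ and each $j=1,\ldots,r_0$, there is a nonempty open subset of $\{0<\sigma<1,\ 0<\tau<\Omega/2\}$ on which the maximum in Eq.~(\ref{limit}) is attained only by $r=j$. On compact subsets of it, uniformly,
\begin{equation}\label{phasej}
\av{Z^n}=A_j(n)\,N^{-(j-1)/2}\,\Lambda(n/j)^j\,\big(1+o(1)\big),\qquad A_j(n)\ne0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell=\log m$ near the origin. Then
\[
\rho(s):=\Re[\ell(s)-\ell'(0)s]=\Re[\kappa_2s^2+\kappa_3s^3]+O(|s|^4),
\]
with $\kappa_2=\beta^2p(1-p)/2>0$ and $\kappa_3=\beta^3p(1-p)(1-2p)/6>0$. For small $\delta>0$ put
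\[
n_j=\delta\exp\big[\ii(\pi/4-\eta_j\delta)\big],\qquad\eta_j=\frac{\kappa_3}{\sqrt2\,\kappa_2\,j}.
\]
We have $\Re n_j^2=2\eta_j\delta^3+O(\delta^5)$ and $\Re n_j^3=-\delta^3/\sqrt2+O(\delta^4)$. Hence, uniformly in $r\ge1$,
\begin{equation}\label{square}
r\rho(n_j/r)=\frac{\kappa_3\delta^3}{\sqrt2}\Big[\frac1{j^2}-\Big(\frac1r-\frac1j\Big)^2\Big]+O(\delta^4).
\end{equation}
Fix $\delta$ small enough. Then for each $j\le r_0$ the value at $r=j$ is positive, and it exceeds the values at all other integers $r$ by a fixed margin.

Now let $\alpha\to\infty$. The equation $\alpha^{-1}\log2=n_c\ell'(n_c)-\ell(n_c)$ shows that $\nu=n_c\to0$ and $\alpha^{-1}=O(\nu^2)$. Also $f/\alpha=\ell'(\nu)=\ell'(0)+O(\nu)$. Therefore, uniformly in $1\le r\le1/\nu$,
\[
\frac r\alpha\,\psi(n_j/r)=r\rho(n_j/r)+\frac{r\log2}\alpha-\Big(\frac f\alpha-\ell'(0)\Big)\Re n_j=r\rho(n_j/r)+O(\nu).
\]
For large $\alpha$ we have $j<\Re n_j/\nu$. The term $r=j$ is then the strict maximizer in Eq.~(\ref{limit}) at $n_j$, and so also in a neighborhood of $n_j$. Remove from this neighborhood the lines $d=0$ and the zeros of $A_j$. On what remains, Eq.~(\ref{phasej}) follows from Theorem~\ref{main}(a).
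\end{proof}

Theorems~\ref{two} and \ref{many} together show that RS1, RS2 and 1RSB describe the limit $u$ for all $\alpha$ and $\beta$ if and only if $p\ge1/2$.

\section{Summary}\label{sec:summary}

We have expanded the moment of the DREM exactly into a typical contribution and finitely many block contributions, Eq.~(\ref{formula}). Its terms can be estimated without losing the cancellations caused by $\Im n$. This yields the limit (\ref{limit}) in $L^1_{\rm loc}(\bC)$ and the limiting distribution of the zeros for all parameters. For $p\ge1/2$ the known solutions are complete. For $p<1/2$ and large $\alpha$ they are not, although nothing on the real axis reveals this.

Two refinements have not been treated. One is the prefactor on the lines excluded from $\cD$ when $f<0$, apart from Theorem~\ref{window}. The other is the scaling limit at the points of $\cP$ when $\beta=\beta_c$.

\appendix

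\section{The contribution of typical samples}\label{app:typical}

We prove Lemma~\ref{typical} in three steps.

\medskip\noindent\emph{Step 1: $|F_0(t)|\le Ct^\nu$, and $F_0(t)+\Phi_{\theta_N}(t)\to0$ for each $t>0$.}
Let $P_\nu$ and $\av{\cdots}_\nu$ refer to the law with the normalized weight $Y^\nu$. Under it, the level index $j$ is binomial with $M$ trials and parameter
\[
x_\nu=(1-p)e^{-\beta\nu/2}/m(\nu)<1-p .
\]
The variable $\log Y$ has mean $\bar y=N\psi'(\nu)+\log(e^{Nf}/b)$ and variance $Nv(\nu)$. With $g(x)=x^{-\nu}(1-e^{-x})\le1$, we have
\[
-F_0(t)=\lambda(\nu)\,t^\nu\av{g(tY)}_\nu .
\]
If $\beta<\beta_c$, then $\nu=\lambda(\nu)=1$ and $Y\to0$ in $P_\nu$-probability, so $\av{g(tY)}_\nu\to1$. If $\beta=\beta_c$, then $\nu=1$, $\lambda(\nu)=2$ and $\bar y=\log2$. The central limit theorem gives $\av{g(tY)}_\nu\to1/2$.

If $\beta>\beta_c$, then $\lambda(\nu)=\sqrt{2\pi Nv(\nu)}$ and $\bar y=O(\log N)$. By the local limit theorem for the binomial law,
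\[
\lambda(\nu)P_\nu(\log Y=y)=\beta\exp\Big(-\frac{(y-\bar y)^2}{2Nv(\nu)}\Big)+o(1),
\]
uniformly in $y\in\beta(\bZ+\theta_N)$. These weights are bounded, and they tend to $\beta$ for bounded $y$. Since $g(x)\le\min(x^{1-\nu},x^{-\nu})$ and $0<\nu<1$, both claims follow by dominated convergence.

\medskip\noindent\emph{Step 2: $L(t)\le\exp(-ct^\varepsilon)$ for $t\ge1$, with some $\varepsilon>0$.}
Choose $x_\nu<x_1<x_2<1-p$. There is $\omega>1$ such that $P(E_{j+1})\ge\omega P(E_j)$ for $j\le x_2M$. Put $Y_j=e^{-\beta E_j}/b$. For integers $0\le k\le(x_2-x_1)M$,
\[
-F_0(e^{\beta k})\ge K\sum_{j\le x_1M}P(E_{j+k})(1-e^{-Y_j})\ge\omega^k\big[-F_0(1)-\lambda(\nu)P_\nu(j>x_1M)\big]\ge c\,\omega^k .
\]
The last inequality uses Step 1 and the exponential smallness of $P_\nu(j>x_1M)$.

Choose $C_1$ with $Z/b\ge e^{-C_1N}$. As $-F_0$ is increasing, we obtain $-F_0(t)\ge ct^\varepsilon$ for $1\le t\le e^{2C_1N}$, if $\varepsilon$ is small enough. In this range we use $L\le e^{F_0}$. For larger $t$ we use $L(t)\le\exp(-te^{-C_1N})\le e^{-\sqrt t}$.

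\medskip\noindent\emph{Step 3: continuation and convergence.}
By the scaling relation of $\Phi_\theta$, the integrals of $t^{-n-1}\Phi_\theta^r$ over $(0,1)$ and over $(1,\infty)$ are geometric series. Their continuations are, respectively,
\[
\pm\frac1{1-e^{\beta(n-r\nu)}}\int_{e^{-\beta}}^1t^{-n-1}\Phi_\theta(t)^r\,dt ,
\]
and so they cancel. For $r=0$ they are $\mp1/n$, and this pole is removed by $1/\Gamma(-n)$. Subtracting Taylor terms of $e^{-\Phi_\theta}$ on $(0,1)$ therefore continues $\cM_\theta$ to $\bC$, with poles as stated. For $d>0$ the continuation is
\begin{equation}\label{Mcont}
\cM_\theta(n)=\frac1{\Gamma(-n)}\int_0^\infty t^{-n-1}\Big[e^{-\Phi_\theta}-\sum_{0\le r<\sigma/\nu}\frac{(-\Phi_\theta)^r}{r!}\Big]dt .
\end{equation}
It is not identically zero, since it is positive for real $n<0$.

If $R\nu<\sigma<(R+1)\nu$ with $R\ge0$, the brackets in Eqs.~(\ref{TN}) and (\ref{Mcont}) are at most $C\min(t^{R\nu},t^{(R+1)\nu})$. This follows from Eq.~(\ref{taylor}) and Step 1. If $\sigma<0$, they are at most $C\exp(-ct^\varepsilon)$, by Step 2. These estimates give the bound $C/d$ and the continuity in $\theta$. By Step 1, the difference of the two brackets at $\theta=\theta_N$ tends to zero for each $t$. Dominated convergence completes the proof. \qed

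\section{Inequalities for the block exponents}\label{app:ineq}

Put $\mu=2f/(\alpha\beta)$. Since $f\ge\phi'(\nu)>-\alpha\beta/2$, we have $\mu>-1$. We shall use
\begin{equation}\label{modulus}
|m(a+\ii\tau)|^2\cosh^2h=\frac{\cosh(\beta a+2h)+\cos\beta\tau}2=\cosh^2\Big(\frac{\beta a}2+h\Big)-\sin^2\frac{\beta\tau}2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{psi}]
(a) This follows from Eq.~(\ref{modulus}) and $\partial_a^2\psi=\Re v$.

(b) If $\mu\ge1$, then $\psi$ is strictly decreasing on the real axis. Then $\psi(a+\ii\tau)\le\psi(a)<0$, contrary to the hypothesis. So $|\mu|<1$. With $y=e^{\beta a+2h}$, the derivative $\partial_a\psi(a+\ii\tau)$ has the sign of
\[
(1-\mu)y^2-2\mu y\cos\beta\tau-(1+\mu).
\]
This polynomial has exactly one positive root. Hence $\psi(\,\cdot+\ii\tau)$ first decreases strictly and then increases strictly. As $\psi(\nu+\ii\tau)\le0\le\psi(a+\ii\tau)$, the point $a$ lies on the increasing branch.

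(c) Strict convexity and $\psi(\nu)=0$ give $\psi(ra)>\frac{ra-\nu}{a-\nu}\psi(a)\ge r\psi(a)$.

(d) We must maximize $\prod_j(B+\cos\beta\tau_j)$ on a torus, where $B=\cosh(\beta a+2h)\ge1$. The maximum is positive, so no factor vanishes at a maximizer. Vary two of the angles while keeping their sum fixed. We have
\[
\big(B+\cos(\xi+\eta)\big)\big(B+\cos(\xi-\eta)\big)=B^2+2B\cos\xi\cos\eta+\cos^2\eta-\sin^2\xi ,
\]
which can be maximal in $\eta$ only if $\cos^2\eta=1$. So at a maximizer all $\tau_j$ are congruent modulo $\Omega$. Their common value is $(\tau+k\Omega)/r$ for some integer $k$. Among these values, $\tau/r$ is closest to $\Omega\bZ$. It is the only closest one modulo $\Omega$ if $|\tau|<\Omega/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mixed}]
We may assume $\tau=\tilde\tau$ and $S_\gamma(n)\ge0$. We shall remove the integer blocks one at a time without decreasing the exponent. Put $w=ra+k_l$, and consider
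\[
\zeta(k)=\psi(k)+r\psi\Big(\frac{w-k+\ii\tau}r\Big),\qquad\nu\le k\le\frac w{r+1}.
\]
The interval contains $k_l$, and $w/(r+1)>\nu$.

We claim that $\zeta$ attains its maximum at an endpoint. For $r\ge2$ it is convex, by Lemma~\ref{psi}(a). For $r=1$, put $U=\beta w/2+2h$ and $D=\beta(w-2k)/2$. The addition formula for $\cosh$ shows that $e^{2\zeta(k)/\alpha}$ is a positive constant times
\[
(\cosh U+\cosh D)^2\cos^2\frac{\beta\tau}2+(\sinh U+\sinh D)^2\sin^2\frac{\beta\tau}2 .
\]
This is a convex function of $\sinh D$, which is monotone in $k$. The claim follows.

If the left endpoint is maximal, then
\[
\zeta(k_l)\le r\psi(a'+\ii\tau/r),\qquad a'=(w-\nu)/r\ge a .
\]
We pass to the pattern $(r;k_1,\ldots,k_{l-1})$, which is admissible at $n-\nu$.

Otherwise put $a'=w/(r+1)\ge k_l$. Lemma~\ref{psi}(d) gives
\[
\zeta(k_l)\le\psi(a')+r\psi(a'+\ii\tau/r)\le(r+1)\,\psi\big(a'+\ii\tau/(r+1)\big),
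\]
and the last inequality is strict if $\tau\ne0$. We pass to the pattern $(r+1;k_1,\ldots,k_{l-1})$, which is admissible at $n$.

After $l$ steps we reach
\[
0\le S_\gamma(n)\le r'\psi(a'+\ii\tau/r'),\qquad a'>\nu,\quad r'a'\le\sigma .
\]
If a left endpoint was used, then $a'<\sigma/r'$. Lemma~\ref{psi}(b) then gives $S_\gamma(n)<r'\psi(\tilde n/r')\le\chi(n)$. If none was used, then $r'a'=\sigma$ and $r'\ge2$. For $\tau\ne0$ one of the steps was strict, and we are done. For $\tau=0$, Lemma~\ref{psi}(c) gives $r'\psi(a')<\psi(\sigma)\le\chi(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Write $s=a+\ii\tau$ and $y=\sin^2(\beta\tau/2)$. Put
\[
D(a)=\cosh(\beta a/2+h),\qquad V(a)=e^{2\psi(a)/\alpha},\qquad Q(a)=D(a)^2\big(1-1/V(a)\big).
\]
By Eq.~(\ref{modulus}), $e^{2\psi(s)/\alpha}=V(a)(1-y/D(a)^2)$. The hypothesis $\psi(s)\ge0$ thus reads $0\le y\le Q(a)$. Since $\sin^2(r\beta\tau/2)\le r^2y$, it is enough to prove
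\[
V(ra)\Big(1-\frac{r^2y}{D(ra)^2}\Big)>V(a)^r\Big(1-\frac y{D(a)^2}\Big)^r\qquad(0\le y\le Q(a)).
\]
The left side is affine in $y$ and the right side is convex, so only the endpoints need to be checked. At $y=0$ the inequality is Lemma~\ref{psi}(c). At $y=Q(a)$ it is equivalent to
\begin{equation}\label{Qineq}
Q(ra)>r^2Q(a),
\end{equation}
and we may assume $Q(a)>0$.

By the assumption $f\ge0$ and Lemma~\ref{psi}(b), we have $0\le\mu<1$. The real minimum point $a_0$ of $\psi$ satisfies
\[
\tanh(\beta a_0/2+h)=\mu,\qquad\nu\le a_0<a,\qquad V(a_0)\le1 .
\]
Put $x=\beta(a-a_0)/2$. Then $D(a)=D(a_0)(\cosh x+\mu\sinh x)$. The function
\[
U(x)=V(a)/V(a_0)=(\cosh x+\mu\sinh x)^2e^{-2\mu x}
\]
increases from $1$ on $x>0$, and
\[
Q(a)=D(a_0)^2\,\Big[(\cosh x+\mu\sinh x)^2-e^{2\mu x}\Big]\,\Big(1-\frac{1/V(a_0)-1}{U(x)-1}\Big).
\]
The last factor is nondecreasing in $x$, and it is positive at the given $a$.

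Because $0\le\mu<1$, the Taylor coefficients of $e^{\mu x}$ are nonnegative and do not exceed those of $\cosh x+\mu\sinh x$. The coefficients of orders zero and one agree. So the square bracket is a nonzero power series with nonnegative coefficients, starting at $x^2$. Replacing $a$ by $ra$ multiplies $x$ by more than $r$, and hence the bracket by more than $r^2$. This proves Eq.~(\ref{Qineq}).
\end{proof}

\section{The grand canonical model}

In the version treated in Ref.~\cite{OK}, the occupation numbers of the levels are independent Poisson variables with means $KP(E_j)$. Since $Z$ may vanish, we restrict to $\Re n>0$ and set $0^n=0$. Now $L=e^{F_0}$ and $c_r=1/r!$, and Eq.~(\ref{taylor}) is unchanged.

The function $L$ is entire, and it is bounded for $t>0$, so $\cT[L]$ is defined for $\Re n>0$. Subtracting the Taylor polynomial of $L$ and applying Fubini's theorem gives $\cT[L]=\av{(Z/b)^n}$. The local upper bound on $u_N$ holds because $Z$ is at most $e^{\beta M/2}$ times a Poisson variable of mean $K$. Step 2 of Appendix~\ref{app:typical} is needed only for $\sigma<0$, and nothing else in the proofs changes. Hence Theorems~\ref{main}--\ref{many} also hold for the grand canonical model in the half-plane $\Re n>0$.

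\end{document}
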